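# Rényi-infinity and exact sampling from convex bodies with fewer than $d^3$ membership queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kook and Zhang showed that a well-rounded convex body in $\mathbb R^d$ can be sampled to accuracy $\varepsilon$ in Rényi-infinity divergence with $\widetilde O(d^3\operatorname{polylog}\frac1\varepsilon)$ membership queries. We strengthen this in two ways under the same hypotheses. With $\widetilde O(d^{5/2}\log\frac2\varepsilon)$ expected queries, we output a point whose density is within a factor $1\pm\varepsilon$ of uniform on the whole body. With $\widetilde O(d^{8/3})$ expected queries, we output a point that is *exactly* uniform. Neither algorithm has a failure event.

## 1 Introduction

Drawing a uniform point from a convex body is one of the basic problems of the oracle model [DFK91]. The input is a body $\mathcal K\subset\mathbb R^d$ containing the unit ball, and an algorithm pays for each question "is $x\in\mathcal K$?". Write $\pi$ for the uniform law on $\mathcal K$, and suppose that $\mathbb E_\pi|X|^2\le R^2$ for a known $R\ge1$. The body is *well-rounded* when $R=C\sqrt d$ for a constant $C$.

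Gaussian cooling [CV18] samples such a body in total variation (TV) with $\widetilde O(C^2d^3)$ queries. Kook and Zhang [KZ25] reached the same rate in the much stronger divergence $\mathcal R_\infty(\nu\|\pi)=\log\operatorname{ess\,sup}\frac{d\nu}{d\pi}$. Their algorithm succeeds with probability $1-\eta$ and uses $\widetilde O(C^2d^3\log^8\frac1{\eta\varepsilon})$ queries.

The TV complexity has since dropped to $\widetilde O(d^{5/2})$ [LPST26]. To our knowledge, the best published $\mathcal R_\infty$ bound for well-rounded bodies is still cubic. This leaves a natural question.

> *Can a well-rounded body be sampled with a subcubic number of queries in $\mathcal R_\infty$, or even with no error at all?*

### 1.1 Contributions

We answer both parts affirmatively.

**Result 1: a two-sided pointwise guarantee with $d^{5/2}$ queries.**

**Theorem 1** (informal version of Theorem 16(a)). *For a well-rounded body, $\widetilde O(Cd^{5/2}\log\frac2\varepsilon)$ expected queries suffice to sample from a law $\nu$ with $|\frac{d\nu}{d\pi}-1|\le\varepsilon$. In particular, $\mathcal R_\infty(\nu\|\pi)\le\varepsilon$.*

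This matches the TV rate of [LPST26]. It also gives a lower bound on the density, which [KZ25] loses by truncating the body.

**Result 2: exact sampling with $d^{8/3}$ queries.**

**Theorem 2** (informal version of Theorem 16(b)). *For a well-rounded body, $\widetilde O(C^{4/3}d^{8/3})$ expected queries suffice to sample from $\pi$ itself.*

| | guarantee | queries | when $R\asymp\sqrt d$ |
|---|---|---|---|
| [KZ25] | $\mathcal R_\infty$ | $d^2R^2$ | $d^3$ |
| [LPST26] | TV | $d^{5/2}+d^2R$ | $d^{5/2}$ |
| Theorem 16(a) | density in $[1-\varepsilon,1+\varepsilon]$ | $d^2R$ | $d^{5/2}$ |
| Theorem 16(b) | exact | $d^2R^{4/3}$ | $d^{8/3}$ |

Logarithms are omitted. As in [KZ25], algorithms work with real numbers and we count queries. We make no claim about bit complexity.

### 1.2 Techniques and challenges

**Ballistic mixing from every start.** For a Gaussian of width $\sigma$ truncated to the body, the proximal sampler needs about $d^2\sigma^2$ queries. We instead let a particle oscillate and bounce off a slightly softened wall. Bounces have a favorable sign in a transport inequality, so relative entropy contracts in time $\sigma$. This time contains $\widetilde O(d\sigma)$ bounces, each costing $\widetilde O(d)$ queries.

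**Warmness without annealing.** Mixing in TV does not bound the output density. We therefore add frequent small velocity refreshments and repeat the entropy argument for the process *conditioned to end in a given set*. This shows that small sets are hit with small probability. Iterating the estimate gives a polynomially warm start.

**Removing the error.** Two methods make a sample exact.

- A Bernoulli factory can cancel the bias of an annealing step. Annealing from width $\sigma$ to width $R$ in this way costs $d^2R^2/\sigma$.
- The proximal sampler can be coupled to a stationary copy that almost never has to be simulated. This samples width $\sigma$ exactly at cost $d^2\sigma^2$.

Either method alone gives $d^2R^2$. Switching between them at $\sigma=R^{2/3}$ gives $d^2R^{4/3}$.

### 1.3 Related work

**Constrained samplers and annealing.** The proximal sampler [LST21] was adapted to convex bodies in [KVZ24]. Kook and Vempala [KV25, KV26] obtained subcubic bounds in Rényi divergences of finite order $q$. Their latest bound is $\widetilde O(q^{1/2}d^{5/2})$ for near-isotropic bodies, but it is cubic in the worst case over well-rounded ones. Our cooling schedule is of the kind used in [KV25]. Liu, Peng, Stepin and Tang [LPST26] implemented reflected kinetic dynamics with membership queries, with a TV guarantee from a warm start. Obtaining normals from randomly perturbed finite differences goes back to [LSV18].

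**Kinetic dynamics.** Our process is a variant of the Boomerang sampler [BGKR20]. The test function in Lemma 6 is Lu's transport corrector [Lu26]. Related arguments for randomized Hamiltonian Monte Carlo appear in [MW26, MSWW26], and hypercontractivity of the underdamped Langevin diffusion is studied in [LL26]. We prove the versions needed for our process directly.

**Exact sampling.** Exact sampling through couplings originates in [PW96, Fil98]. Bernoulli factories [NP05, Hub16] have been used for it in, for example, [LDL14]. On finite spaces, [GLMP24] corrects a fast chain by a rarely executed expensive step. A soft wall built from the gauge, together with a coupling of small Metropolis steps, appears in [BDJ98].

### 1.4 Organization

After the preliminaries in §2, we construct the fast kernel in §3 and the warm start in §4. Exact sampling of truncated Gaussians is treated in §5. The main theorem is stated and proved in §6.

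## 2 Preliminaries

### 2.1 Notation

We write $B_r$ for the centered Euclidean ball of radius $r$, $\gamma$ for the standard Gaussian, $\nu(f)=\int f\,d\nu$, and $\nu|_A$ for $\nu$ conditioned on $A$.

Until §6, $K$ is a convex body with $B_1\subseteq K\subseteq B_L$, and $\pi_\sigma=\mathcal N(0,\sigma^2I)|_K$. "Polynomial" means $(2dL)^{O(1)}$. The notation $\widetilde O$ hides fixed powers of $\log(2dL)$, or of $\log(2dR)$ in the main theorem. *Cost* means expected number of queries. Drawing from an explicitly given distribution is free.

A procedure that may abort has a subprobability *output measure*. If this measure is $c\nu$, then repeating until success yields the law $\nu$. By Wald's identity, the cost is $1/c$ times that of one attempt.

### 2.2 Basic notions

The gauge $p(x)=\inf\{t>0:x\in tK\}$ is convex and $1$-Lipschitz. Where its gradient exists, $1/L\le|\nabla p|\le1$. One query decides whether $p(x)\le t$, so bisection approximates $p(x)$ at logarithmic cost. For a large universal constant $C_0$, put
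$$\lambda=\lceil C_0d\log(2dL)\rceil,\qquad W_0=\lambda(p-1)_+ .$$
We apply the next lemma along rays from the origin, parametrized by $t=p(x)$.

**Lemma 3.** *If $g\ge0$ is nonincreasing and $\beta>d$, then*
$$\int_1^\infty t^{d-1}g(t)e^{-\beta(t-1)}dt\le\frac d{\beta-d}\int_0^1t^{d-1}g(t)\,dt .$$

*Proof.* The left side is at most $g(1)/(\beta-d)$, and the last integral is at least $g(1)/d$. ∎

An *$a$-coin* is a source of independent Bernoulli$(a)$ variables, where $a$ need not be known.

**Lemma 4.** *(i) If $2a\le1-\epsilon$, a $2a$-coin can be flipped with $O(1/\epsilon)$ expected flips of an $a$-coin.*

*(ii) If $b>0$ and $a\le(1-\epsilon)b$, an $(a/b)$-coin can be flipped with $O(1/(\epsilon b))$ expected flips of $a$- and $b$-coins.*

*Proof.* Part (i) is Huber's theorem [Hub16]. For (ii), repeatedly flip one of the two coins, chosen fairly, until a head appears. The identity of the last coin is an $r$-coin with $r=a/(a+b)$, and it takes $2/(a+b)$ flips on average. Now $2r\le1-\epsilon/2$ and $a/b=\sum_{j\ge1}2^{-j}(2r)^j$. So choose $j$ with probability $2^{-j}$ and require $j$ heads of the $2r$-coin from (i). ∎

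### 2.3 Functional inequalities

We use the following standard results.

**(F1) Concentration** [BGL14]. If $\nu\propto e^{-U}$ with $U-|x|^2/2\sigma^2$ convex, and $F$ is $1$-Lipschitz, then $\nu(e^{t(F-\nu(F))})\le e^{\sigma^2t^2/2}$. The mean squared distance to the mode is at most $d\sigma^2$.

**(F2) Entropy.** We have $\rho(F)\le\mathsf{KL}(\rho\|\nu)+\log\nu(e^F)$. If $\rho$ has mean $m$ and second-moment matrix $\Theta$, then $2\,\mathsf{KL}(\rho\|\gamma)$ is at least $|m|^2$ and at least $\operatorname{tr}\Theta-d-\log\det\Theta$.

**(F3) Gaussian hypercontractivity** [Nel73]. Let $\Gamma_r$ be the law of two standard Gaussian vectors with correlation $r\in[0,1)$. Nelson's bound $\Gamma_r(f\otimes g)\le\|f\|_{1+r}\|g\|_{1+r}$ and (F2) give, for any pair $(V,V')$,
$$\mathsf{KL}(V\|\gamma)+\mathsf{KL}(V'\|\gamma)\le(1+r)\,\mathsf{KL}((V,V')\|\Gamma_r).$$

**(F4) Brenier–McCann** [Vil03, Chapters 2 and 4]. Let $\rho,\nu$ be densities, with $\nu$ supported in $K$. There is a convex $\varphi:\mathbb R^d\to\mathbb R$ whose gradient $T$ takes values in $K$ and pushes $\rho$ to $\nu$. Its Alexandrov Hessian $A$ satisfies $\rho(x)=\nu(T(x))\det A(x)$ for $\rho$-a.e. $x$.

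**(F5) Freedman** [Fre75]. A martingale started at $0$, with increments bounded by $b$ and total conditional variance at most $v$, exceeds $t$ with probability at most $e^{-t^2/(2v+2bt)}$.

**(F6) Tails** [Bor74, KLS95]. A real log-concave $Z$ satisfies $\mathbb E\exp(|Z|/(C_1\sqrt{\mathbb EZ^2}))\le2$ for a universal $C_1\ge 1$. If the uniform law on $\mathcal K$ has $\mathbb E|X|^2\le R^2$, then $\mathcal K\subseteq B_{(d+2)R}$.

## 3 Uniform ergodicity of a bouncing sampler

### 3.1 The process

Fix $\sigma\in[1/(2d),L]$. With $u$ uniform on $B_{1/\lambda}$, define
$$W(x)=\mathbb E_u(\lambda p(x+u)-\lambda-1)_+,\qquad\mu\propto e^{-|x|^2/2\sigma^2-W},\qquad\Pi=\mu\otimes\gamma .$$
The function $W$ is convex and $C^1$, and $(W_0-2)_+\le W\le W_0$. Its gradient is $\mathbb E_u\,a(x+u)$, where $a(z)=\lambda\nabla p(z)\mathbf 1\{p(z)>1+1/\lambda\}$. Thus $\mu|_K=\pi_\sigma$, and Lemma 3 gives
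$$\mu(K^c)=O(d/\lambda),\qquad\mathbb E_\mu\big[e^{W_0/2}\,\big|\,x/|x|\big]\le1+O(d/\lambda).\tag{3.1}$$

Set $\xi=(\lambda L)^{-4}$. Let $g(z)$ be the deterministic approximation of $\nabla p(z)$ constructed in Lemma 8, which satisfies $|g-\nabla p|\le\xi$.

The state $(x,v)$ follows $\dot x=v$, $\dot v=-x/\sigma^2$. A clock rings at rate $\lambda\sqrt{\mathcal E}$, where $\mathcal E=|v|^2+|x|^2/\sigma^2$. At each ring:

1. Draw $z=x+u$, and draw $\upsilon$ uniformly from $[0,\sqrt{\mathcal E}]$.
2. Declare a *collision* if $p(z)>1+1/\lambda$ and $\upsilon<\langle\nabla p(z),v\rangle$.
3. At a collision, let $v'$ be the reflection of $v$ in $g(z)^\perp$. If $\upsilon<\langle\nabla p(z),-v'\rangle$, replace $v$ by $v'$. Otherwise replace $v$ by $-v$, which we call a *flip*.

The energy $\mathcal E$ is conserved. We use three kernels on positions.

- $\mathsf{Run}$ draws $v\sim\gamma$ and runs the process for an exponential time of mean $\sigma$.
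- $\mathsf{Ray}$ resamples $|x|$ from $\mu$ conditioned on $x/|x|$. At $x=0$ it uses any fixed direction.
- $\mathsf{Hop}$ proposes $x'$ uniformly within distance $\sigma^2/(\lambda L)^2$ of $x$. It accepts with probability $e^{-W(x')}\min\{1,e^{(|x|^2-|x'|^2)/2\sigma^2}\}$.

Since $W$ is nondecreasing along rays, $\mathcal E$ is stochastically dominated by $\chi^2_{2d}$ whenever $\mathsf{Run}$ follows $\mathsf{Ray}$. The same holds under $\Pi$.

**Lemma 5.** *The process preserves $\Pi$, and all three kernels are reversible for $\mu$.*

*Proof.* Reversibility is immediate for $\mathsf{Ray}$ and $\mathsf{Hop}$.

Given $z$, reflections have rate $\min\{\langle a,v\rangle_+,\langle a,-v'\rangle_+\}$. Hence a jump $v\to w$ of either type has the same rate as $-w\to-v$. The total rate $\Lambda(x,v)=\mathbb E_u\langle a,v\rangle_+$ satisfies $\Lambda(x,v)-\Lambda(x,-v)=\langle\nabla W(x),v\rangle$.

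Describe a trajectory by its initial state and by the times, marks $u$ and types of its collisions. Its density is proportional to $e^{-\mathcal E/2-W(x_0)-\int\Lambda\,dt}$ times the product of the jump rates. The identities above show that this is unchanged when time is reversed and velocities are negated. For fixed collision data, the map from initial to final state preserves volume. So the path law started from $\Pi$ is invariant under this reversal, which proves the remaining claims. ∎

Next we record the effect of collisions. Let $\mathbf n=\nabla p(z)/|\nabla p(z)|$, and let $v^*=v-2\langle\mathbf n,v\rangle\mathbf n$ be the exact reflection. Since $|g/|g|-\mathbf n|\le2\xi L$ and $\langle a,-v^*\rangle=\langle a,v\rangle$,
$$|v'-v^*|\le8\xi L|v|,\qquad\text{flip rate}\le8\lambda\xi L|v|.\tag{3.2}$$
At a collision, convexity gives for every $y\in K$
$$\langle\nabla p(z),x-y\rangle\ge p(z)-p(y)-1/\lambda\ge1-p(y)\ge0.\tag{3.3}$$
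Let $J(x,v,y)$ be the expected rate at which collisions change $\langle v,x-y\rangle$. Comparing each jump with $v\to v^*$ gives
$$J\le-2\lambda(1-p(y))\,\mathbb E_u[\mathbf 1_{a\ne0}\langle\mathbf n,v\rangle_+^2]+24\lambda\xi L|v|^2|x-y|.\tag{3.4}$$

Finally, let $\mathcal A$ be the generator, and let $Z_0,Z$ be the initial and final states of $\mathsf{Run}$. The running time is exponential, so $\mathbb E\int\psi(Z_t)\,dt=\sigma\,\mathbb E\psi(Z)$. For smooth $\phi$ with $\phi$ and $\nabla\phi$ of polynomial growth, Dynkin's formula therefore reads
$$\mathbb E\phi(Z)-\mathbb E\phi(Z_0)=\sigma\,\mathbb E\mathcal A\phi(Z).\tag{3.5}$$

### 3.2 Mixing analysis

For a law $G$ of $(x,v)$ with position marginal $\rho$, write $I(G)=\mathsf{KL}(G\|\Pi)-\mathsf{KL}(\rho\|\mu)$. This is the average divergence from $\gamma$ of the velocity given the position. By (F2), every vector field $y$ satisfies
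$$|G(\langle v,y(x)\rangle)|\le\sqrt{2I(G)\,\rho(|y|^2)}.\tag{3.6}$$

**Lemma 6.** *Suppose $dG/d\Pi$ is bounded. There are smooth maps $T_j:\mathbb R^d\to K$, each with a bounded positive semidefinite Jacobian and converging a.e. to a map $T$, with the following property. Put $\phi_j=\langle v,x-T_j(x)\rangle$, and let*
$$\Psi_j=v^{\mathsf T}\nabla T_j\,v-|v|^2+\langle x,x-T_j\rangle/\sigma^2$$
*be minus its derivative along the flow. Then, with $w^2=\rho(|x-T|^2)/\sigma^2$,*
$$\liminf_jG(\Psi_j)\ge\mathsf{KL}(\rho\|\mu)-2I(G)-\rho(W)+\log\mu(K)+w^2/2 .$$

*Proof.* Take $T$ and $A$ from (F4) with target $\pi_\sigma$, and let $T_j$ be mollifications of $T$. Then $\nabla T_j\to A$ a.e. By Fatou's lemma, it suffices to prove the bound with $(T,A)$ in place of $(T_j,\nabla T_j)$.

Given $x$, let $\Theta$ be the second-moment matrix of the velocity and $I_x$ its divergence from $\gamma$. Since $\operatorname{tr}(\Theta A)\ge d+\log\det(\Theta A)$, (F2) gives
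$$\operatorname{tr}(\Theta A)-\operatorname{tr}\Theta\ge\log\det A-2I_x .$$
By (F4), and because $W$ vanishes on $K$,
$$\log\det A=\log\frac{\rho}{\mu}(x)-W(x)+\frac{|T|^2-|x|^2}{2\sigma^2}+\log\mu(K).$$
Add $\langle x,x-T\rangle/\sigma^2$, complete the square, and integrate against $\rho$. ∎

**Lemma 7.** *Let $\rho_0=\rho_0\mathsf{Ray}$ have bounded density relative to $\mu$, and let $\rho_1=\rho_0\,\mathsf{Run}\,\mathsf{Ray}$. Then*
$$\mathsf{KL}(\rho_1\|\mu)\le\tfrac34\mathsf{KL}(\rho_0\|\mu)+O(d/\lambda).$$

*Proof.* Let $G$ be the law of the final state of $\mathsf{Run}$, with marginal $\rho$. Write $H_i=\mathsf{KL}(\rho_i\|\mu)$, $I=I(G)$, and $I'=\mathsf{KL}(\rho\|\mu)-H_1$. Thus $I'$ is the conditional divergence of the radius given the direction. Data processing gives $H_1+I+I'\le H_0$.

Apply (3.5) to $\phi_j$, whose initial mean is zero. By (3.4) and the energy bound, collisions contribute at most $O(d/\lambda)$ to $G(\mathcal A\phi_j)$. Hence, by (3.6),
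$$\limsup_jG(\Psi_j)\le w\sqrt{2I}+O(d/\lambda)\le w^2/2+I+O(d/\lambda).$$
Applying (F2) and (3.1) on each ray gives $\rho(W)\le2I'+O(d/\lambda)$. Lemma 6 now yields
$$H_1\le\mathsf{KL}(\rho\|\mu)\le3(I+I')+O(d/\lambda)\le3(H_0-H_1)+O(d/\lambda).\qquad∎$$

### 3.3 Per-step guarantees

**Lemma 8.** *The process and the three kernels can be simulated exactly, with the following costs.*

*(i) A ring costs $\widetilde O(1+d\cdot\mathbb P(\text{collision}))\log(2+\mathcal E)$.*

*(ii) $\mathsf{Run}$ costs $\widetilde O(d^2\sigma)$ when it follows $\mathsf{Ray}$.*

*(iii) $\mathsf{Ray}$ costs $\widetilde O(1)$. So does $\mathsf{Hop}$, when it starts in $K$ or follows $\mathsf{Ray}$.*

*Proof.* (i) Almost surely $p$ is differentiable at $z$. For a unit vector $e$, *level $j$* evaluates $p$ at $z$ and $z\pm2^{-j}e$ to accuracy $4^{-j}$. This takes $O(j+\log(2+|z|))$ queries. By convexity, the two difference quotients give an interval that certainly contains $\partial_ep(z)$. The gradient of $\mathbb E_up(\cdot+u)$ is $\lambda d$-Lipschitz, so the expected width of this interval is $O(\lambda d2^{-j})$.

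Define $g(z)$ by the midpoints of the $d$ coordinate intervals, at the first level where their widths sum to at most $\xi$. Decide step 2 by refining the single direction $v/|v|$. Decide step 3 by refining the coordinate intervals.

The variable $\upsilon$ is uniform and independent of $z$. So the probability that any of these three tasks would go past level $j$ is $O(\lambda d^22^{-j}/\xi)$. Levels beyond a suitable $O(\log(\lambda L))$ therefore cost $O(\log(2+\mathcal E))$ in total. The earlier coordinate levels are needed only at a collision. This proves (i).

(ii) Condition on the initial state and apply (3.5) to $\phi=\langle x,v\rangle$. We have $|\phi|\le\sigma\mathcal E/2$, and the flow derivative of $\phi$ is at most $\mathcal E$. So (3.4) with $y=0$ gives, at the final state,
$$\lambda\,\mathbb E[\mathbf 1_{a\neq0}\langle\mathbf n,v\rangle_+^2]\le\mathcal E+12\lambda^{-3}\mathcal E^{3/2}.$$
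By Cauchy–Schwarz, the expected number of collisions is
$$\sigma\,\mathbb E\langle a,v\rangle_+\le\sigma\sqrt\lambda\,(\mathcal E+12\lambda^{-3}\mathcal E^{3/2})^{1/2}.$$
The expected number of rings is $\sigma\lambda\sqrt{\mathcal E}$. Apply (i) and average over $\mathcal E$.

(iii) On a given ray, bisection finds a homogeneous $\hat p$ with $\hat p\le p\le(1+1/\lambda)\hat p$. Put $w=(\lambda\hat p-\lambda-2)_+$. For every $u$, the integrand defining $W(x)$ lies in $[w,w+2+\hat p]$.

Following [BPR06], draw a unit-rate Poisson process $(t_i)$ on this interval, with independent marks $u_i$. The event that $\lambda p(x+u_i)-\lambda-1\le t_i$ for all $i$ has probability $e^{w-W}$. Testing it costs at most $2+\hat p$. This implements $\mathsf{Hop}$.

For $\mathsf{Ray}$, use this coin to accept proposals from the explicit density proportional to $r^{d-1}e^{-r^2/2\sigma^2-w}$. By Lemma 3, $\hat p$ has mean $O(1)$ under both the proposal and the target. So $O(1)$ proposals suffice on average. ∎

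**Theorem 9.** *There is a kernel $Q_\sigma$ on $K$, reversible for $\pi_\sigma$, such that $\|Q_\sigma^n(x,\cdot)-\pi_\sigma\|_{\mathsf{TV}}\le2^{-n}$ for all $x\in K$ and all $n$. One step costs $\widetilde O(d^2\sigma)$ from every start.*

*Proof.* Apply $\mathsf{Hop}\,\mathsf{Ray}\,(\mathsf{Run}\,\mathsf{Ray})^m\,\mathsf{Hop}$, and return to $x$ if the endpoint is outside $K$. The product is a palindrome, so it is reversible for $\mu$. Hence $Q_\sigma$ is reversible for $\mu|_K$.

From $x\in K$, the first $\mathsf{Hop}$ accepts with probability at least $1-3/\lambda$. Given acceptance, the logarithm of the density relative to $\mu$ is bounded above by a polynomial. Lemma 7 reduces the divergence to $O(d/\lambda)$ within $m=O(\log(\lambda L))$ rounds.

Pinsker's inequality and (3.1) give $\|Q_\sigma(x,\cdot)-\pi_\sigma\|_{\mathsf{TV}}\le1/4$ when $C_0$ is large. Thus $Q_\sigma$ contracts TV distances by a factor $1/2$. The cost follows from Lemma 8. ∎

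## 4 Rényi-infinity guarantees without annealing

In this section $\sigma=L$, $n=\lambda^{10}$ and $\ell=6\log(\lambda L)$. A *step* runs the process for an exponential time of mean $L/n$ and then refreshes the velocity:
$$v\leftarrow rv+\sqrt{1-r^2}\,\zeta,\qquad r=1-1/n,\quad\zeta\sim\gamma .$$
An *epoch* consists of $n$ steps.

The sub-Markov kernel $\mathsf G$ applies $\mathsf{Hop}$, draws $v\sim\gamma$, performs $\lceil5\log\lambda\rceil$ epochs, and returns the position. It aborts as soon as one of the following happens:

- the start is outside $K$, or $\mathsf{Hop}$ rejects;
- a flip occurs, or the number of collisions exceeds $\lambda^3L$;
- $\mathcal E>\lambda$;
- $W_0>\ell$ at a time that is a multiple of $\lambda^{-3/2}$.

On a surviving trajectory, $W_0\le\ell+1\le\lambda$ at all times. Consequently $|x|\le2L$ at all times.

### 4.1 Small sets are rarely hit

**Lemma 10.** *For every $x$ and every Borel set $A$,*
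$$\mathsf G(x,A)\le e^\lambda\mu(A)\qquad\text{and}\qquad\mathsf G(x,A)\le e^{O(\ell)}\mu(A)^{1/15}.$$

*Proof.* Assume $x\in K$. Let $\mathbb P_0$ be the law of the trajectory given that $\mathsf{Hop}$ accepts, with later aborts ignored. The logarithm of its initial density relative to $\Pi$ is at most $4+d\log(3\lambda^2L\sqrt d)\le\lambda$. All subsequent moves preserve $\Pi$, which proves the first bound.

Write $\mathsf G(x,A)=e^{-k}$, assuming it is positive. If $k\ge\lambda$, the first bound gives $\mu(A)\ge e^{-2k}$ and we are done. So assume $k\le\lambda$.

Let $\mathbb P$ be $\mathbb P_0$ conditioned on surviving and ending in $A$. Then $d\mathbb P/d\mathbb P_0\le e^k$. Under $\mathbb P$, the initial state and the states just before and after each refresh have densities at most $e^{2\lambda}$ relative to $\Pi$.

Fix an epoch. Let $H$ and $H'$ be the divergences from $\Pi$ of its initial and final states under $\mathbb P$. We claim that
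$$H'\le\tfrac45H+3k+O(\ell).\tag{4.1}$$
Iterating (4.1) from $H\le2\lambda$ bounds the final divergence by $15k+O(\ell)$. The final position lies in $A$, so that divergence is at least $\log(1/\mu(A))$. It therefore remains to prove (4.1).

**Entropy balance.** The chain rule assigns to each run and each refresh its expected conditional divergence from $\mathbb P_0$, given the past. These charges sum to at most $k$. A run increases the divergence of the state by at most its charge.

Let $F_i$ be the law of the state just before refresh $i$. Let $I_i=I(F_i)$, and let $k_i$ be the charge of that refresh. Applying (F3) conditionally on the position shows that the refresh replaces $I_i$ by at most $rI_i+2k_i$. It leaves the position marginal unchanged. Summing these inequalities gives
$$H'-2k\le\mathsf{KL}(F_i\|\Pi)\le H+2k,\qquad0\le\frac1n\sum_iI_i\le H-H'+2k.\tag{4.2}$$

**Time averages.** Let $\bar F=\frac1n\sum_iF_i$. Let $\bar G$ be the expected occupation measure of the epoch under $\mathbb P$, divided by $L$. For $|\psi|\le1$, put
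$$D_i=\psi(\text{state before refresh }i)-\frac nL\int_{\text{step }i}\psi\,dt .$$
Under $\mathbb P_0$ these are martingale differences. Each $|D_i|$ is at most $1$ plus a standard exponential variable independent of the past. Hence $\mathbb E_0\exp(\sum_iD_i/(2\sqrt n))=O(1)$, and (F2) gives
$$\|\bar F-\bar G\|_1=O((k+1)/\sqrt n)=O(\lambda^{-4}).$$

Let $G$ be the common part $\bar F\wedge\bar G$, normalized to mass one, and let $\rho$ be its position marginal. Both $G$ and $\bar F$ have densities at most $e^{3\lambda}$. On $[0,e^{3\lambda}]$ the function $t\log_+t$ is $(3\lambda+1)$-Lipschitz, and it exceeds $t\log t$ by at most $1/e$. So the divergences of $G$ and $\bar F$ differ by at most $1$. The same holds for their position marginals.

The divergence of a uniform mixture of $n$ laws is at most their average divergence, and at least that average minus $\log n$. With (4.2), we obtain
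$$\begin{aligned}\mathsf{KL}(\rho\|\mu)-2I(G)&=3\,\mathsf{KL}(\rho\|\mu)-2\,\mathsf{KL}(G\|\Pi)\\&\ge\frac1n\sum_i\big(\mathsf{KL}(F_i\|\Pi)-3I_i\big)-O(\ell)\\&\ge4H'-3H-8k-O(\ell).\end{aligned}\tag{4.3}$$

**The test function.** Take $\phi_j,\Psi_j$ from Lemma 6 for $G$, and follow $\phi_j$ through the epoch under $\mathbb P$. Throughout, $|x-T_j|\le3L$.

- The flow changes $\mathbb E\phi_j$ by $-L\,\bar G(\Psi_j)$.
- No flips occur. By (3.2) and (3.3), each collision adds at most $24\xi L^2\sqrt\lambda$, so all collisions add at most $1$.
- By (3.6) and (F2), refresh $i$ adds at most $3L(\sqrt{2I_i}/n+2\sqrt{k_i/n})$ in expectation.
- At either end of the epoch, $|\mathbb E\phi_j|\le3L\sqrt{2(H+2k)}$.

Together these give $\bar G(\Psi_j)\le18\sqrt{H+2k}+1$. Since $\Psi_j\ge-\lambda-1$ on surviving trajectories, it follows that $G(\Psi_j)\le19\sqrt{H+2k}+O(1)$.

Now use Lemma 6, (4.3), and $\rho(W)\le\ell+1$ to get
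$$4H'\le3H+8k+19\sqrt{H+2k}+O(\ell).$$
As $19\sqrt t\le t/5+O(1)$, this proves (4.1). ∎

### 4.2 Query complexity

**Theorem 11.** *For $\varepsilon\in(0,1)$, one can sample from a law $\nu$ with $|d\nu/d\pi_L-1|\le\varepsilon$ at cost $\widetilde O(d^2L\log\frac2\varepsilon)$.*

*Proof.* **Warmness.** Integrating Lemma 10 over level sets and using Jensen's inequality gives $\mathsf Gf\le e^{O(\ell)}\mu(f)^{1/15}$ for $0\le f\le1$. Also $\mu\mathsf G\le\mu$.

Put $b_j=\log(\sup_x\mathsf G^j(x,A)/\mu(A))$. Applying the last inequality to $\mathsf G^j\mathbf 1_A$ divided by its supremum gives
$$b_1\le\lambda,\qquad b_{j+1}\le\tfrac{14}{15}b_j+O(\ell).$$
So for $j=\lceil15\log\lambda\rceil$ we have $\mathsf G^j(x,\cdot)\le(\lambda L)^{O(1)}\mu$ for every $x$.

**Survival and cost.** Start from $\mu$ and ignore aborts, so that the process is stationary. In one application of $\mathsf G$, each abort condition is triggered with probability $O(d/\lambda)$:

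- for the start and for $\mathsf{Hop}$, by (3.1) and the acceptance bound in Theorem 9;
- for flips and collisions, by (3.2) and Markov's inequality, since the ring rate is at most $\lambda^{3/2}$ while $\mathcal E\le\lambda$;
- for the energy, by the $\chi^2_{2d}$ tail and a union bound over refreshes;
- for the wall, by $\mu(W_0>\ell)\le2(\lambda L)^{-3}$ and a union bound over the checks.

For large $C_0$, the run $\mathsf G^j$ therefore survives and ends in $K$ with probability at least $0.9$. The stationary collision rate is at most $\lambda$. So by Lemma 8(i), the run costs $\widetilde O(d^2L)$, including the wall checks. From an arbitrary start its cost is polynomial.

Since $\pi_L\le2\mu$, the cost and the abort probability at most double when we start from $\pi_L$. Theorem 9 supplies a start within any inverse-polynomial TV distance of $\pi_L$. Run $\mathsf G^j$ from this start, and repeat from scratch until it survives and ends in $K$. At cost $\widetilde O(d^2L)$ we obtain a law with density $f\le M=(\lambda L)^{O(1)}$ relative to $\pi_L$.

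**Boosting.** We finish as in [KZ25]. By reversibility, $t$ further steps of $Q_L$ produce the density $Q_L^tf$. Theorem 9 gives $|Q_L^tf-1|\le M2^{-t}$. Take $t=\lceil\log_2(M/\varepsilon)\rceil$. ∎

## 5 Exact sampling of truncated Gaussians

### 5.1 An exact annealing step

By reversibility, the bias of a Markov step at its endpoint can be read off by running the chain from that endpoint. Lemma 4 can then cancel it. The next lemma stays exact even if its threshold $\tau$ is badly chosen, which matters because we will estimate $\tau$.

**Lemma 12.** *Let $\nu',\nu$ be laws on $K$, let $w=d\nu'/d\nu$, and let $\tau>0$. Suppose that $w/\tau$ can be evaluated and is at least $2^{-N}$ on $K$, for an integer $N\ge1$. For $0<\epsilon\le1/10$, put $k=\lceil30\log(N/\epsilon)\rceil$ and $\delta=\epsilon/(4k)$. Let $Q$ be reversible for $\nu$, with $\sup_x\|Q(x,\cdot)-\nu\|_{\mathsf{TV}}\le\delta/2$.*

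*There is a procedure that takes $X\sim\nu'$ and has output measure proportional to $\nu$. It uses $O(1+\tau(1/\epsilon+Nk))$ steps of $Q$ in expectation. If $\tau\le21$ and $\nu'(w>\tau)\le\epsilon$, it aborts with probability at most $5\epsilon$.*

*Proof.* Let $f=\min\{1,w/\tau\}$, $g=Qf$ and $q=g(0)$. Then $g\ge2^{-N}$ and $|g-q|\le\delta$. One step of $Q$ from $y$ provides a flip of a $g(y)$-coin.

Keep $X$ with probability $\min\{1,\tau/w(X)\}$, and draw $Y\sim Q(X,\cdot)$. By reversibility, $Y$ has measure $\tau g\,\nu$.

Put $\chi=(1-(1-q)^k)^N$. A $\chi$-coin takes $Nk$ steps per flip. We claim that $\delta\chi\le\epsilon g/2$ everywhere. If $q\ge2\delta$, this follows from $\chi\le kq\le2kg$. If $q<2\delta$, it follows from $\chi\le(2k\delta)^N\le2^{-N}\le g$.

With $g=g(Y)$, accept $Y$ if two independent coins both show heads. Their probabilities are
$$\frac{(1-\epsilon)q/2}{(g+\delta)/2}\qquad\text{and}\qquad(1-\epsilon)\,\chi+\epsilon\cdot\frac{(1-\epsilon)\delta\chi/\epsilon}{g}.$$
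The first ratio is at most $1-\epsilon$. The ratio inside the second expression is at most $1/2$. So Lemma 4(ii) flips both coins with $O((1/\epsilon+Nk)/g)$ steps. Integrating against $\tau g\,\nu$ gives the stated number of steps.

The product of the two probabilities is $(1-\epsilon)^2q\chi/g$. Hence the output measure is $(1-\epsilon)^2\tau q\chi\,\nu$.

Under the final hypotheses, $\tau q\ge\tau\nu(f)-11\delta\ge1-2\epsilon$. Then $q\ge1/30$, so $\chi\ge1-Ne^{-k/30}\ge1-\epsilon$. The output mass is at least $1-5\epsilon$. ∎

This gives a slow exact sampler, which we will call only rarely.

**Corollary 13.** *Let $P\ge2d$ and let $B_1\subseteq\Omega\subseteq B_P$ be a convex body. Let $U:\Omega\to[0,P]$ be convex. Suppose that membership in $\Omega$ and comparisons $U(x)\le t$ take $O(1)$ queries. Then the law proportional to $e^{-U}\mathbf 1_\Omega$ can be sampled exactly at cost $P^{O(1)}$.*

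*Proof.* First let $U=0$. Sample the truncated Gaussian with $\sigma=1/(2d)$ by rejection. Decrease $\sigma^{-2}$ to $P^{-2}$ in $m=\lceil4d^2P^2\rceil$ equal steps. At each step, $w$ varies by a factor at most $\sqrt e$. So Lemma 12 applies with $\tau=w(0)$, $N=1$, $\epsilon=1/(10m)$ and a power of $Q_\sigma$. Finally accept with probability $e^{(|x|^2-P^2)/2P^2}$. An attempt succeeds with constant probability, and its output is uniform.

For general $U$, put $D=\lceil4P^2\rceil$ and sample uniformly from the convex body
$$\{(x,z)\in\Omega\times\mathbb R^D:|z|\le2(1-U(x)/D)\}.$$
It contains the unit ball, and its $x$-marginal is proportional to $(1-U/D)^D$. Accept $x$ with probability $e^{-1-U}(1-U/D)^{-D}$. This lies in $[1/e,1]$ and is increasing in $U$, so one comparison decides acceptance. ∎

### 5.2 Coupling the proximal sampler

Fix $\sigma\in[1,L]$, and let $\tilde\mu\propto e^{-|x|^2/2\sigma^2-W_0}$. Then $\tilde\mu|_K=\pi_\sigma$, and $\tilde\mu(K)\ge1/2$ by Lemma 3. Put
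$$h=\lambda^{-2},\qquad\kappa=(1+h/\sigma^2)^{-1},\qquad h'=\kappa h,\qquad\nu_c\propto e^{-W_0}\,\mathcal N(c,h'I).$$
An iteration of the proximal sampler has two steps:

- (Forward) $y=x+\sqrt h\,\zeta$, with $\zeta\sim\gamma$.
- (Backward) $x\sim\nu_c$, with $c=\kappa y$.

This is a Gibbs sampler, so it is reversible for $\tilde\mu$. The mode of $\nu_c$ is within $\lambda h'\le1$ of $c$. By (F1), $|x-c|$ therefore has Gaussian tails beyond $1+\sqrt d$, uniformly in $c$.

**A slow exact backward step.** We can sample $\nu_c$ at cost $(\lambda+|c|)^{O(1)}$. Let $\Omega$ be the ball around $c$ whose radius is a large constant times $\lambda(1+|c|)$. Let $\eta=\mathcal N(c,h'I)(\Omega^c)$, so that $e^{W_0}\eta/(1-\eta)\le1$ on $\Omega$.

Draw $X\sim\nu_c|_\Omega$ by Corollary 13, and output it with probability $1/2$. Otherwise draw $Z\sim\mathcal N(c,h'I)|_{\Omega^c}$ and output it with probability $e^{W_0(X)}\frac\eta{1-\eta}\cdot e^{-W_0(Z)}$, which takes two queries. On both $\Omega$ and $\Omega^c$, the output measure equals $\nu_c/(2\nu_c(\Omega))$. Repeat until success.

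From now on $P=(2dL)^{C_2}$ and $b=\lceil4\lambda^2\sigma^2\log P\rceil+1$. The universal constant $C_2$ is large, and in particular $\lambda bL\le P^{1/8}$.

**Lemma 14.** *For $|c|,|c'|\le P$ there is a randomized map $x\mapsto x'$, of cost $(P+|x|)^{O(1)}$, that sends $\nu_c$ exactly to $\nu_{c'}$. For every fixed $x\in B_P$,*
$$\mathbb P\big(|x'-x|>|c-c'|+1/P\big)\le1/P .$$

*Proof.* Put $s=P^{-20}$, $N=\lceil P^{42}\rceil$ and $U_c=|\cdot-c|^2/2h'+W_0$. Consider the chain that proposes $z+u$, with $u$ uniform on $B_s$, and accepts with probability
$$\exp\big(-\Delta/2-\max\{|\Delta|/2,P^3s\}\big),\qquad\Delta=U_c(z+u)-U_c(z).$$
It is reversible for $\nu_c$. To simulate a step, refine $\Delta$ by bisection until the comparison with a uniform variable is decided. This has polylogarithmic cost.

**Construction.** Run $N$ steps from $x$. Reverse the record, negating the accepted increments and keeping the rejected ones. This gives a path $Z_0,\dots,Z_N=x$ with proposals $u_1,\dots,u_N$. If $x\sim\nu_c$, detailed balance shows that this is a stationary forward run. In particular, the $u_i$ are then independent and uniform.

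Draw $Z'_0\sim\nu_{c'}$ independently. Run the chain for $c'$ with the proposals $u_i$ and fresh acceptance coins, and output $x'=Z'_N$. If $x\sim\nu_c$, then $x'\sim\nu_{c'}$.

**Contraction in stationarity.** Suppose that $x\sim\nu_c$. Both paths stay in $B_{P^2}$ except with probability $e^{-\Omega(P^4)}$. There $|\Delta|\le2P^3s$. So rejection has probability at most $2P^3s$, and the acceptance probability is $1-\Delta/2-P^3s+O(P^6s^2)$.

Let $\bar W$ be the convolution of $W_0$ with the probability density proportional to $(s^2-|u|^2)_+$. It is convex. Integration by parts shows that the mean displacement from $z$ is
$$-\frac{s^2}{2(d+2)}\Big(\frac{z-c}{h'}+\nabla\bar W(z)\Big)+O(P^6s^3).$$

The difference $Z_i-Z'_i$ changes only when exactly one chain rejects. Put $D_i=|Z_i-Z_i'|^2$ and $\beta=s^2/(2(d+2)h')\ge s^2/(6P)$. While both paths are in $B_{P^2}$, monotonicity of $\nabla\bar W$ gives
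$$\mathbb E[D_{i+1}-D_i\mid\text{past}]\le-\beta(D_i-|c-c'|^2)+O(P^8s^3).$$
The increments of $D_i$ are $O(P^2s)$, with conditional variance $O(P^7s^3)$. Unrolling the recursion gives, unless a path leaves $B_{P^2}$,
$$D_{N-1}\le|c-c'|^2+4P^4e^{-P/7}+O(P^{-11})+M .$$
Here $M$ is the sum of the centered increments with weights $(1-\beta)^{N-2-i}$, stopped on leaving $B_{P^2}$. Its increments are $O(P^{-18})$ and its total conditional variance is $O(P^{-12})$. By (F5), the event
$$\mathcal B=\{D_{N-1}>|c-c'|^2+2P^{-3}\}$$
has probability $e^{-\Omega(P^4)}$. Outside $\mathcal B$, we have $|x'-x|\le|c-c'|+1/P$.

**Fixing the endpoint.** The probability of $\mathcal B$ given $Z_{N-1}$ does not depend on $x$. Fix $x\in B_P$. The step from $x$ to $Z_{N-1}$ is rejected with probability at most $2P^3s$. Its accepted part has density at most $1/\operatorname{vol}(B_s)$ on $B_{P+1}$, and $\nu_c\ge e^{-O(P^3)}$ there. Therefore
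$$\mathbb P(\mathcal B\mid x)\le2P^3s+e^{O(P^3)-\Omega(P^4)}\le1/P.\qquad∎$$

### 5.3 Query complexity

**Theorem 15.** *For $1\le\sigma\le L$, the law $\pi_\sigma$ can be sampled exactly at cost $\widetilde O(d^2\sigma^2)$.*

*Proof.* Let $B=B_{P^{1/4}}$. It suffices to sample $\tilde\mu|_B$ and reject points outside $K$.

A *block* performs $b$ proximal iterations, and returns to its start if the endpoint is outside $B$. Blocks preserve $\tilde\mu|_B$. The *leader* starts from an approximate sample of $\pi_\sigma$ given by Theorem 9. It performs $n=O(\log P)$ blocks. A block is *tame* if all its positions $x$ and all its vectors $\zeta$ lie in $B$.

**The stationary copy.** The *follower* starts from an independent sample of $\tilde\mu|_B$. Within a block it moves as follows.

- In the first $b-1$ iterations it uses the leader's $\zeta$. For the backward step, it applies Lemma 14 to the leader's new point if $|c|,|c'|\le P$. Otherwise it draws independently from $\nu_{c'}$.
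- In the last iteration it takes $y'=y$ with probability $\min\{1,e^{(|y-x|^2-|y-x'|^2)/2h}\}$, and then copies the leader's backward step. Otherwise $y'$ is the mirror image of $y$ in the hyperplane bisecting $x$ and $x'$, and the backward step is independent.

If the follower copies the last step and the endpoint lies in $B$, the two have *merged*. From then on the follower copies the leader.

Each move of the follower has the correct law given the joint past, so its final position has law $\tilde\mu|_B$. The leader does not depend on the follower, so we may generate the leader's whole path first.

Condition on that path, and consider a tame block. By Lemma 14, with probability at least $1-b/P$, each of the first $b-1$ iterations takes the distance $r$ between the chains to at most $\kappa r+1/P$. On this event the centers stay in $B_P$. Since $\kappa^{b-1}\le P^{-2}$, the distance ends at most $2b/P$. The last iteration then merges with probability $1-O(P^{-1/2})$.

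Let $M_j$ be the follower's kernel for block $j$, restricted to the event of not merging. We have shown that, if the block is tame, $M_j$ has mass at most $1/4$ from every point of $B$.

**Simulating the follower rarely.** If some block is not tame, simulate the follower in full. Otherwise its endpoint has conditional law $\alpha+(1-\alpha(B))\delta_{x_{\rm end}}$, where $x_{\rm end}$ is the leader's endpoint and
$$\alpha=\tilde\mu|_B\,M_1\cdots M_n=2^{-n}\,\tilde\mu|_B\,(2M_1)\cdots(2M_n).$$
With probability $1-2^{-n}$, output $x_{\rm end}$ at once. Otherwise draw from $\tilde\mu|_B$ by Corollary 13 and apply the sub-Markov kernels $2M_j$. Output the resulting point, or $x_{\rm end}$ if one of them aborts.

To apply $2M_j$ at a point where $M_j$ has mass $a$, flip a $2a$-coin by Lemma 4(i). On tails, abort. On heads, rerun the follower's block until it fails to merge. This takes $O(1)$ block simulations in expectation.

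**Cost of the follower.** The tail bound for $\nu_c$ shows that every fixed moment of every position of either chain is polynomial. This also holds conditionally on a tame leader path, because the follower's exact samples are fresh. So the rare branch has polynomial cost, and a suitable $n=O(\log P)$ makes its contribution $O(1)$.

Suppose for now that the leader starts exactly from $\pi_\sigma$. Then all its positions have laws at most $4\tilde\mu$. So some block fails to be tame with probability $e^{-\Omega(P^{1/4})}$. By Cauchy–Schwarz, this case also contributes $O(1)$.

**Cost of the leader.** In a backward step, propose $Z\sim\mathcal N(c,h'I)$ and accept with probability $e^{-W_0(Z)}$, using one query. After $N$ rejections, call the slow exact backward step.

Let $A(c)$ be the acceptance probability and put $\theta=1-2d/\lambda$. Since $\lambda^2h'\le1$, (F1) gives $A(c)\le e^{1/2-\mathbb EW_0(Z)}$. By Jensen's inequality,
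$$\nu_c(e^{\theta W_0})\ge e^{-(1-\theta)\mathbb EW_0(Z)}/A(c)\ge e^{-1/2}A(c)^{-\theta}.$$
Lemma 3 gives $\tilde\mu(e^{\theta W_0})\le2$, so $\mathbb EA^{-\theta}=O(1)$ at every iteration. Hence
$$\mathbb E\min\{N,1/A\}=O(N^{2d/\lambda}),\qquad\mathbb E(1-A)^N=O(N^{-\theta}).$$
Take $N$ to be a large fixed power of $P$. Then $N^{2d/\lambda}=O(1)$, and by Cauchy–Schwarz the slow calls cost $O(1)$ per iteration. The leader costs $O(nb)=\widetilde O(d^2\sigma^2)$.

Finally, from every start in $K$ the procedure is exact and has polynomial cost. A sufficiently small inverse-polynomial TV error in the start therefore adds only $O(1)$ to the cost. Producing such a start costs $\widetilde O(d^2\sigma)$. ∎

## 6 Uniform sampling with subcubic complexity

### 6.1 The main theorem

**Theorem 16.** *Let $\mathcal K\supseteq B_1$ be a convex body given by a membership oracle. Suppose that its uniform law $\pi$ satisfies $\pi(|x|^2)\le R^2$, where $R\ge1$ is known. There are algorithms, terminating almost surely, with the following guarantees.*

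*(a) Given $\varepsilon\in(0,1)$, the first outputs a point whose law $\nu$ satisfies $1-\varepsilon\le d\nu/d\pi\le1+\varepsilon$ almost everywhere on $\mathcal K$. It makes $\widetilde O(d^2R\log\frac2\varepsilon)$ queries in expectation.*

*(b) The second outputs a point with law exactly $\pi$. It makes $\widetilde O(d^2R^{4/3})$ queries in expectation.*

Both algorithms first handle the distant part of $\mathcal K$ exactly, and then sample the bounded remainder.

### 6.2 Proof details

**Lemma 17** (the distant part). *For an explicit $L=\widetilde O(R)$ with $L\ge8$, there is a procedure of cost $O(1)$ whose output measure is $\mathbf 1_{\{|x|>L\}}\,\pi$.*

*Proof.* For an integer $k\ge6$, put $A=5C_1kR$, $t=\log(8k)$ and $L=At$. For $\theta\in\mathbb R^d$, define
$$s_\theta(x)=\min\{1,e^{\langle\theta,x\rangle/A-t}\},\qquad\pi_{\theta,i}\propto s_\theta^i\,\pi,\qquad r_i=\pi_{\theta,i}(s_\theta)=\frac{\pi(s_\theta^{i+1})}{\pi(s_\theta^i)}.$$
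The function $s_\theta$ is log-concave. By (F6) and Corollary 13, for $i\le k$ we can sample $\pi_{\theta,i}$, and hence flip an $r_i$-coin, at cost $(dRk(1+|\theta|))^{O(1)}$. We can therefore also flip a coin of probability
$$\omega(x)=\mathbb E_{\theta\sim\gamma}\Big[s_\theta(x)^k\prod_{i=0}^{k-1}(1-r_i)\Big].$$

We claim that $\omega(x)\ge1/20$ when $|x|>L$. By Markov's inequality, $\pi(\langle\theta,\cdot\rangle^2)\le20R^2$ with probability at least $0.95$. For such $\theta$, (F6) and Jensen's inequality give
$$\tfrac12e^{-it}\le\pi(s_\theta^i)\le2e^{-it}\qquad(i\le k).$$
So $r_i\le1/(2k)$ for $i<k$, and the product in $\omega$ is at least $1/2$. Moreover, $s_\theta(x)=1$ whenever $\langle\theta,x\rangle\ge|x|$, an event of probability at least $0.15$. Both events hold with probability at least $0.1$, which proves the claim.

The procedure has four steps.

1. Continue with probability $40\cdot2^{-k}$, and draw $\theta\sim\gamma$.
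2. For each $i<k$, flip the $r_i$-coin twice, and abort if the two flips agree.
3. Draw $X\sim\pi_{\theta,k}$, and abort if $|X|\le L$.
4. Accept $X$ with probability $1/(40\,\omega(X))\le1/2$, using Lemma 4(ii).

Step 2 is passed with probability $2^k\pi(s_\theta^k)\prod_i(1-r_i)$. So $X$ has measure $40\,\omega\,\pi$, and the output measure is as stated. The cost is $2^{-k}(dRk)^{O(1)}$, which is $O(1)$ for a suitable $k=O(\log(2dR))$. ∎

*Proof of Theorem 16.* Let $K=\mathcal K\cap B_L$. Run Lemma 17, and return its point if it produces one. It produces none with probability exactly $\pi(K)$. So it suffices to prove both statements for the uniform law on $K$.

A sample of $\pi_L$ becomes uniform when accepted with probability
$$e^{(|x|^2-L^2)/2L^2}\ge e^{-1/2}.\tag{6.1}$$

For (a), apply (6.1) to independent outputs of Theorem 11 with accuracy $\varepsilon/3$ until one is accepted. Relative to the uniform law, the resulting density lies between $\frac{1-\varepsilon/3}{1+\varepsilon/3}$ and its reciprocal. It therefore lies in $[1-\varepsilon,1+\varepsilon]$.

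For (b), take a large universal constant $C_3$ and put
$$\ell=\lceil C_3\log L\rceil,\qquad m=\lceil\ell L^{1/3}\rceil,\qquad\epsilon=\frac1{10m},\qquad\sigma_j=\frac{L\ell}j,\qquad\nu_j=\pi_{\sigma_j}\quad(\ell\le j\le m).$$
An attempt has three phases.

**Phase I (initial Gaussian).** Sample $\nu_m$ by Theorem 15. Since $1\le\sigma_m\le L^{2/3}$, this costs $\widetilde O(d^2L^{4/3})$.

**Phase II (annealing).** For $j=m-1,\dots,\ell$, pass from $\nu_{j+1}$ to $\nu_j$ by Lemma 12. We check its hypotheses.

*Overlap.* Let $w=d\nu_{j+1}/d\nu_j$ and $F=\log w$. Up to an additive constant, $F=-(2j+1)|x|^2/(2\ell^2L^2)$. On $K$ it has oscillation at most $m$ and Lipschitz constant at most $3/(\ell\sigma_j)$. From $\nu_j(e^F)=1$ and (F1), we get
$$-\frac{9}{2\ell^2}\le\nu_j(F)\le0,\qquad\nu_j(|F|>1)\le2e^{-\ell^2/72},\qquad\nu_j(e^{2F})\le2 .$$
Cauchy–Schwarz then gives $\nu_{j+1}(F>1)\le2e^{-\ell^2/144}\le\epsilon$.

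*Threshold.* Use Theorem 9 to draw $2m+1$ fresh independent points, each within TV distance $1/200$ of $\nu_j$. Let $Z$ be the one of median norm, and put $\tau=e^2w(Z)$. The ratio $w/\tau$ is explicit. For every $Z$ we have $w/\tau\ge e^{-m-2}$ and $\tau\le e^{m+2}$. So Lemma 12 always applies with $N=2m+4$.

Each of these points has $|F|>1$ with probability at most $1/100$. Since $F$ is monotone in the norm, $|F(Z)|\le1$ except with probability $25^{-m}$. On that event $e\le\tau\le e^3$, and the step aborts with probability at most $5\epsilon$. In addition, $\mathbb E\tau\le e^3+e^{m+2}25^{-m}=O(1)$.

*Cost.* Step $j$ uses $\widetilde O(m)$ applications of $Q_{\sigma_j}$ in expectation. So the phase costs
$$\sum_{j=\ell}^{m-1}\widetilde O\big(m\,d^2L\ell/j\big)=\widetilde O(d^2L^{4/3}).$$

**Phase III (flattening).** Since $\sigma_\ell=L$, apply (6.1).

Whatever thresholds were drawn, the output measure of an attempt is a multiple of the uniform law on $K$. Averaged over the thresholds, its mass is at least $(1-m25^{-m}-5m\epsilon)e^{-1/2}\ge1/4$. Repeating until success gives an exactly uniform point at cost $\widetilde O(d^2L^{4/3})=\widetilde O(d^2R^{4/3})$. ∎

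## 7 Conclusion

A well-rounded body can be sampled with pointwise error using $\widetilde O(d^{5/2})$ queries, and with no error using $\widetilde O(d^{8/3})$ queries. Two questions remain.

- **Is exactness more expensive than approximation?** Our gap arises because Lemma 12 pays $1/\epsilon$ steps for abort probability $\epsilon$, while the coupling of §5 is available only for the diffusive sampler.
- **Is $d^{5/2}$ optimal for well-rounded bodies?** The known lower bound for uniform sampling, proved for bodies of polynomial aspect ratio, is nearly quadratic [Vem26].
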